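# Sharp Dimension and Rarity Thresholds for Gaussian Plug-In Yield Estimation

Claude

*Autonomous unpublished manuscript*

**Featured Application**

For Gaussian quality characteristics and large samples, the results show how many characteristics, and how rare a defect, a fitted Gaussian model can handle before it becomes less accurate than counting conforming items.

**Abstract**

Yield can be estimated by counting the samples that meet the specification, or by integrating a fitted Gaussian density over the specification region. Sano et al. proved that, for a fixed Gaussian distribution and a fixed interval, the second (plug-in) estimator has asymptotically no larger Mean Squared Error. We determine the range in which this advantage holds uniformly. Consider $N\to\infty$ independent samples from a nondegenerate Gaussian distribution in dimension $D=(c+o(1))\sqrt N$, fitted with the full sample covariance, and regions whose yield and defect probability are both at least $e^{-\beta N}$. If $c<c_{\mathcal B}\approx1.751$ and $\beta<\beta_*\approx1.345$, the plug-in estimator is strictly better for all such Borel regions simultaneously. For convex regions, $c_{\mathcal B}$ is replaced by $c_{\mathcal C}\approx2.163$. None of these constants can be increased. For uncorrelated characteristics, coordinatewise fitting, boxes, and yields in $[\varepsilon,1-\varepsilon]$ with fixed $0<\varepsilon\le1/5$, the sharp threshold is $(\log D)^4\sim\zeta_*N$, where $\zeta_*\approx1.544$.

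**Keywords:** yield; plug-in estimator; Gaussian measure; high dimension; large deviations

## 1. Introduction

The yield of a process is the probability that its quality characteristics lie in a specification region. Sano, Kawahito, Saito, Moki and Djurdjanovic [1] compared the fraction $\hat p_1$ of conforming samples with the probability $\hat p_2$ that a fitted Gaussian distribution assigns to the region. Their Theorem 1 concerns a fixed univariate Gaussian distribution and a fixed interval. It states that the Mean Squared Errors (MSEs) satisfy
$$\lim_{N\to\infty}N\{\mathrm{MSE}(\hat p_1)-\mathrm{MSE}(\hat p_2)\}\ge0 .$$
Their Theorem 2 extends this to a fixed box and uncorrelated characteristics. Neither theorem says how large $N$ must be relative to the number of characteristics or the rarity of defects.

Related comparisons have a long history in acceptance sampling. Wouters and van Zuylen [2] computed the Pitman efficiency of inspection by attributes relative to inspection by variables. Hamada [3] emphasized the advantage of continuous measurements at high yields. The minimum variance unbiased estimator [4,5] is never worse than $\hat p_1$, by the Rao–Blackwell theorem, but it differs from $\hat p_2$. Brown and Rutemiller [6] compared it with the maximum likelihood estimator in one dimension.

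Other work points to limits of plug-in estimation. For functionals of a Gaussian mean and covariance with bounded $C^2$ norm, Koltchinskii and Zhilova [7] bound the plug-in error by a multiple of $N^{-1/2}+D/N$. The role of the scale $D\asymp\sqrt N$ is therefore known. Ahn et al. [8] obtain a sample complexity of order $\log^2(1/q)$ for estimating a Gaussian tail probability $q$ with unknown variance. Byholt and Hjort [9] show that a nonparametric density estimator can beat a correctly specified Gaussian fit. These works do not locate the boundary at which $\hat p_2$ loses to $\hat p_1$, and we know of no earlier determination of it.

All our results assume independent Gaussian samples, and the thresholds refer to $N\to\infty$. The contributions are as follows:

- An expansion of the MSE of $\hat p_2$ that is uniform over correlations, dimensions $D=O(\sqrt N)$, and Borel regions whose yield and defect probability are at least a fixed power of $1/N$.
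- A strict and uniform form of Theorem 1 of [1], with sharp constants in both dimension and rarity, for Borel regions and for convex regions.
- The sharp dimension threshold for the estimator in Theorem 2 of [1], for boxes with yields bounded away from 0 and 1.

Section 2 states the theorems. Section 3 evaluates the constants, and Section 4 concludes. The proofs are in Appendices A–D.

## 2. Materials and Methods

### A. Problem formulation

Let $y_1,\dots,y_N$ be independent samples from $\mathcal N(\mu_*,\Sigma_*)$ on $\mathbb R^D$, with $N\geq 2$ and $\Sigma_*$ positive definite. For a Borel region $S$, put
$$p=\Pr(y_1\in S),\qquad q=\min(p,1-p).$$
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma$ for the standard Gaussian measure on $\mathbb R^D$. Norms and inner products of functions are taken with respect to $\gamma$. The letter $C$ denotes a constant that may change from line to line.

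### B. The two yield estimators

The counting estimator is $\hat p_1=N^{-1}\sum_i\mathbf 1_S(y_i)$. Its MSE is $p(1-p)/N$.

Let $\hat\mu$ be the sample mean and $\hat\Sigma$ the sample covariance with divisor $N-1$. The plug-in estimator is
$$\hat p_2=\hat p_2(S)=\mathcal N(\hat\mu,\hat\Sigma)(S).$$
For $D=1$ this is the estimator in Theorem 1 of [1].

Let $\mathcal B$ be the class of Borel regions and $\mathcal C$ the class of convex Borel regions. For $\mathcal K\in\{\mathcal B,\mathcal C\}$, the worst-case ratio of the two MSEs is
$$\rho_{\mathcal K}(N,D,L)=\sup\left\{\frac{N\,\mathbb E(\hat p_2-p)^2}{p(1-p)}:\ S\in\mathcal K,\ q\ge e^{-L}\right\}.\tag{1}$$
Both estimators are unchanged when the same invertible affine map is applied to the data and to $S$. Hence (1) does not depend on $(\mu_*,\Sigma_*)$, and we take $\mu_*=0$ and $\Sigma_*=I$ from now on.

### C. MSE of the plug-in estimator

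Let $\Pi_k$ be the orthogonal projection onto the span of the Hermite polynomials of total degree $k$. Put
$$f=\mathbf 1_S-p,\qquad R(x)=\frac{|x|^2-D}{\sqrt{2D}},$$
and define
$$V_c(S)=\|\Pi_1f\|_2^2+\|\Pi_2f\|_2^2+\frac{c^2}{4}\langle f,R^2-1\rangle^2.\tag{2}$$

**Lemma 1** (uniform asymptotic MSE)**.** *Fix $C_0>0$ and an integer $K\ge1$. As $N\to\infty$,*
$$N\,\mathbb E(\hat p_2-p)^2=V_{D/\sqrt N}(S)+o(q),$$
*uniformly over $D\le C_0\sqrt N$ and Borel sets $S$ with $q\ge N^{-K}$.*

Rarer events need a separate estimate. Let $w_*$ be the unique solution $w>1$ of $2\log w=(w-1)(4-w)$, and put
$$\beta_*=w_*(w_*-1)/4.\tag{3}$$

**Lemma 2** (rare events)**.** *Fix $C_0>0$ and $0<\beta<\beta_*$. There are $\eta>0$ and $C<\infty$ such that, for all large $N$,*
$$\mathbb E\,\hat p_2(A)^2\le C\,\gamma(A)^{1+\eta}$$
*whenever $D\le C_0\sqrt N$ and $A$ is a Borel set with $\gamma(A)\ge e^{-\beta N}$.*

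These lemmas are proved in Appendices A and B.

### D. Comparison of the MSEs

With $P_r=2\Phi(r)-1$, define
$$\Lambda_{\mathcal B}(c)=\sup_{r>0}\frac{c^2r^2\varphi(r)^2}{P_r(1-P_r)},\qquad
\Lambda_{\mathcal C}(c)=\sup_{a\ge0}\frac{(1+c^2a^2/4)\,\varphi(a)^2}{\Phi(a)\Phi(-a)}.\tag{4}$$
Both functions are finite, convex, nondecreasing and unbounded on $[0,\infty)$. Their values at $c=0$ are $0$ and $2/\pi$; see (A8). Thus $\Lambda_{\mathcal K}(c)=1$ has a unique positive solution $c_{\mathcal K}$, and $\Lambda_{\mathcal K}(c)>1$ for $c>c_{\mathcal K}$.

**Theorem 1** (sharp range of superiority)**.** *Let $\mathcal K\in\{\mathcal B,\mathcal C\}$. Suppose that*
$$D_N/\sqrt N\to c\in[0,\infty],\qquad L_N\to\infty,\qquad L_N/N\to\beta\in[0,\infty],$$
*and write $\rho_N=\rho_{\mathcal K}(N,D_N,L_N)$.*

*(i) If $c<c_{\mathcal K}$ and $\beta<\beta_*$, then $\limsup\rho_N<1$.*

*(ii) If $c_{\mathcal K}\le c<\infty$ and $\beta<\beta_*$, then $\rho_N\to\Lambda_{\mathcal K}(c)$. For $\mathcal K=\mathcal B$ this limit equals $(c/c_{\mathcal B})^2$.*

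*(iii) If $c=\infty$ or $\beta>\beta_*$, then $\rho_N\to\infty$.*

The proof reduces the maximization of (2) to an inequality in the single variable $R$. The details are in Appendix C.

**Corollary of Theorem 1.** *There is an absolute constant $\kappa<1$ with the following property. If $D_N=o(\sqrt N)$ and $0<\beta<\beta_*$, then for all large $N$,*
$$\mathbb E(\hat p_2-p)^2\le\kappa\,\mathbb E(\hat p_1-p)^2$$
*simultaneously for all nondegenerate Gaussian distributions on $\mathbb R^{D_N}$ and all Borel regions with $q\ge e^{-\beta N}$.*

Taking $D_N=1$ and a fixed interval with $0<p<1$ gives Theorem 1 of [1] with strict inequality. Some restriction on $q$ is needed at every sample size.

**Proposition 1** (failure at every fixed sample size)**.** *Fix $N\ge2$, $D=1$, and $S=[-a,a]$. Then $\mathrm{MSE}(\hat p_2)/\mathrm{MSE}(\hat p_1)\to\infty$ as $a\to\infty$.*

### E. Boxes and uncorrelated characteristics

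Now let $\Sigma_*$ be diagonal and $S=\prod_{d=1}^D[a_d,b_d]$. The estimator in Theorem 2 of [1] is
$$\tilde p_2=\prod_{d=1}^D\hat p_{2,d},$$
where $\hat p_{2,d}$ is the univariate plug-in estimator for the $d$-th side. Let $\rho_\square(N,D,\varepsilon)$ be the supremum of $\mathrm{MSE}(\tilde p_2)/\mathrm{MSE}(\hat p_1)$ over boxes with $p\in[\varepsilon,1-\varepsilon]$. Put
$$\zeta_*=\min_{t>0}\frac{e^t-1}{t^2}.\tag{5}$$

**Theorem 2** (sharp threshold for boxes)**.** *Fix $0<\varepsilon\le1/5$, and suppose that $(\log D_N)^4/N\to\zeta\in[0,\infty)$. If $\zeta<\zeta_*$, then $\limsup\rho_\square(N,D_N,\varepsilon)<1$. If $\zeta\ge\zeta_*$, then $\rho_\square(N,D_N,\varepsilon)\to\zeta/\zeta_*$.*

The proof is in Appendix D.

### F. Discussion

The first two terms of (2) form the classical delta-method variance. Since $\|f\|_2^2=p(1-p)$, the comparison for a fixed region is an instance of Bessel's inequality.

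The thresholds come from two effects that this limit does not see. The last term of (2) is a squared bias, caused by the fitted distribution spreading the radius $|x|$ too widely on average. The rarity threshold is caused by exponentially unlikely overestimates of the variance, which dominate the MSE of a very small tail probability.

## 3. Results

Table 1 gives numerical evaluations of (3)–(5) and the regions used to prove sharpness. The constants describe limits as $N\to\infty$ and are not guarantees at a particular sample size.

**Table 1.** Thresholds and extremal regions, in standardized coordinates.

| Setting | Threshold | Extremal region |
|---|---|---|
| $\hat p_2$, Borel regions | $D/\sqrt N=c_{\mathcal B}\approx1.751$ | Shell $-r\le R\le r$, $r\approx1.482$, yield $\approx0.86$ |
| $\hat p_2$, convex regions | $D/\sqrt N=c_{\mathcal C}\approx2.163$ | Ball $R\le a$, $a\approx1.30$, yield $\approx0.90$ |
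| $\hat p_2$, rare defects | $\log(1/q)/N=\beta_*\approx1.345$ | Centered interval or slab ($w_*\approx2.873$) |
| $\tilde p_2$, boxes | $(\log D)^4/N=\zeta_*\approx1.544$ | Centered cube, yield $\approx0.203$ |

## 4. Conclusions

For Gaussian samples, the advantage of the plug-in estimator proved pointwise in [1] is strict and uniform up to explicit thresholds in dimension and rarity. Beyond them, there are regions for which counting is more accurate. We have not determined the limiting worst-case ratio below the thresholds, the behavior at $\beta=\beta_*$, or explicit sample sizes from which the inequalities hold. Non-Gaussian samples are outside the scope of these results.

## Appendix A. Proof of Lemma 1

We use two standard facts about Gaussian space [10].

- *Mehler's formula.* If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, then $\mathbb E\,g(X)h(X')=\sum_k\varrho^k\langle\Pi_kg,\Pi_kh\rangle$.
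- *Hypercontractivity.* A polynomial $h$ of degree at most $k$ satisfies $\|h\|_4\le3^{k/2}\|h\|_2$.

### Appendix A.1. Two draws from the fitted distribution

Put $n=N-1$. We may write $\hat\mu=g_0/\sqrt N$ and $\hat\Sigma=n^{-1}\sum_{j=1}^ng_jg_j^\top$, with independent $g_j\sim\gamma$. Take further independent standard Gaussian vectors $\xi,\xi'\in\mathbb R^n$, and set
$$Y=\hat\mu+n^{-1/2}\sum_j\xi_jg_j,\qquad Y'=\hat\mu+n^{-1/2}\sum_j\xi'_jg_j .$$
Given the $g_j$, these are independent draws from $\mathcal N(\hat\mu,\hat\Sigma)$. Therefore
$$\mathbb E(\hat p_2-p)^2=\mathbb E f(Y)f(Y'),\qquad \mathbb E\,\hat p_2(A)^2=\Pr(Y\in A,\ Y'\in A).\tag{A1}$$
Given $\xi,\xi'$ instead, the pairs $(Y_d,Y'_d)$ are independent $\mathcal N(0,M)$, where
$$M=\frac1N\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac Wn,\qquad W=\begin{pmatrix}|\xi|^2&\xi\cdot\xi'\\ \xi\cdot\xi'&|\xi'|^2\end{pmatrix}.$$
The diagonal entries $s=M_{11}$ and $s'=M_{22}$ are independent. For $\delta=s-1$,
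$$\mathbb E\delta=1/N,\qquad\mathbb E\delta^2=2/N+O(N^{-2}).\tag{A2}$$
Each entry $U$ of $W/n-I$ is an average of $n$ independent, identically distributed, centered subexponential variables. Bernstein's bounds give
$$\mathbb Ee^{a|U|}\le2e^{Ca^2/N}\quad(0\le a\le N/C),\qquad\Pr(|U|>t)\le2e^{-Nt^2/C}\quad(0\le t\le1).\tag{A3}$$

Let $f_s(x)=f(\sqrt s\,x)$ and $\varrho=M_{12}/\sqrt{ss'}$. Mehler's formula gives
$$\mathbb E(\hat p_2-p)^2=\mathbb E\sum_{k\ge0}\varrho^k\langle\Pi_kf_s,\Pi_kf_{s'}\rangle.\tag{A4}$$
The sum of the absolute values of the terms is at most 1. By (A3), the entries of $M-I$ are at most $\delta_N=N^{-1/2}\log N$ in absolute value, except with probability smaller than every power of $1/N$. Since $q\ge N^{-K}$, we may impose any of these restrictions on each part of (A4) at a cost of $o(q/N)$. By Cauchy–Schwarz, they also change fixed moments of the entries by less than every power of $1/N$.

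### Appendix A.2. Terms of positive degree

Let $\ell_s$ be the density of $\mathcal N(0,sI)$ with respect to $\gamma$. For a fixed positive integer $m$ and $|\delta|\le\delta_N$,
$$\int\ell_s^m\,d\gamma=\left[(1+\delta)^{m-1}(1-(m-1)\delta)\right]^{-D/2}=e^{O(D\delta^2)}=1+o(1).$$
Expanding the fourth power shows that $\|\ell_s-1\|_4=o(1)$. Hölder's inequality with $m=4K$ gives
$$\|f_s\|_2^2=\int f^2\ell_s\,d\gamma\le2q^{1-1/m}\le2qN^{1/4}.$$
The terms with $k\ge3$ in (A4) therefore contribute $O(\delta_N^3qN^{1/4})+o(q/N)=o(q/N)$.

Let $k\in\{1,2\}$, and let $h$ be a unit vector in the range of $\Pi_k$. Then $h$ is either linear or of the form $x^\top Bx-\operatorname{tr}B$ with $|\operatorname{tr}B|\le\sqrt{D/2}$. In both cases
$$\|h(\cdot/\sqrt s)-h\|_4=O(\sqrt D\,\delta_N)=o(1).$$
Consequently, uniformly in $h$,
$$|\langle f_s-f,h\rangle|=|\langle f,\ h(\cdot/\sqrt s)\ell_s-h\rangle|=o(\sqrt q).$$
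It follows that $\langle\Pi_kf_s,\Pi_kf_{s'}\rangle=\|\Pi_kf\|_2^2+o(q)$ whenever $|s-1|,|s'-1|\le\delta_N$.

For $k=1$, we first condition on $s,s'$. The symmetry $\xi'\mapsto-\xi'$ gives $\mathbb E(\varrho\mid s,s')=1/(N\sqrt{ss'})$. For $k=2$, we use $\mathbb EM_{12}^2=N^{-2}+1/n$. Each of these two terms thus equals $(\|\Pi_kf\|_2^2+o(q))/N$.

### Appendix A.3. The squared bias

By independence of $s$ and $s'$, the term $k=0$ equals $(\mathbb E\langle f,\ell_s\rangle)^2$. The generating function of the Laguerre polynomials [11] gives
$$\ell_s(x)=\sum_{k\ge0}(-\delta)^kL_k^{(D/2-1)}(|x|^2/2).$$
These polynomials are orthogonal in $L^2(\gamma)$, with squared norms $\prod_{j<k}(D/2+j)/(j+1)\le D^k$. Writing out the first three terms, for $|\delta|\le\delta_N$ we obtain
$$\ell_s=1+(\delta-\delta^2)\sqrt{D/2}\,R+\frac{D\delta^2}{4}(R^2-1)+O_{L^2}\big((\sqrt D\,\delta_N)^3\big).$$
The remainder is $O(N^{-3/4}\log^3N)$, and $\|R^2-1\|_2\le C$. By (A2),
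$$\mathbb E\langle f,\ell_s\rangle=\frac{D}{2N}\langle f,R^2-1\rangle+o\big(\sqrt{q/N}\big).$$
Squaring and adding the terms of positive degree proves Lemma 1. □

## Appendix B. Proof of Lemma 2

Put $I_0(t)=(t-1-\log t)/2$. For fixed $t>1$, the Chernoff bound and Cramér's theorem [12] give
$$\Pr(\chi_n^2\ge nt)\le e^{-nI_0(t)},\qquad\Pr(\chi_n^2\ge nt)=e^{-n(I_0(t)+o(1))}.\tag{A5}$$
For $b>0$, define
$$H(b)=\max_{t\ge1}\{2b(1-1/t)-I_0(t)\}.$$
The maximizer $w$ satisfies $w(w-1)=4b$, and substitution gives
$$4(H(b)-b)=2\log w-(w-1)(4-w).$$
The right side vanishes at $w=1$, has derivative $(2w-1)(w-2)/w$, and tends to infinity. Hence $w_*$ is well defined, and
$$H(b)<b\quad(0<b<\beta_*),\qquad H(b)>b\quad(b>\beta_*).\tag{A6}$$
The right side is negative at $w=2.6$, so $\beta_*>1$.

By continuity, choose $\epsilon>0$ such that $b=(1+\epsilon)^2\beta$ satisfies $H(b)<\beta$. Write
$$\gamma(A)=e^{-L},\qquad v=\max(1,\lambda_{\max}(M)),\qquad X=1-1/v .$$

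**A conditional bound.** Since $M^{-1}\succeq v^{-1}I$,
$$\Pr(Y,Y'\in A\mid M)\le(\det M)^{-D/2}\Big(\int_Ae^{X|y|^2/2}\,d\gamma(y)\Big)^2 .$$
Put $\tau=(1+\epsilon)X$. If $\tau<1$, Hölder's inequality bounds the integral by $\gamma(A)^{1-\tau}(1+1/\epsilon)^{D\tau/2}$. If $\tau\ge1$, the integral is at most $v^{D/2}\le\gamma(A)^{1-\tau}e^{D(v-1)/2}$. Since $X\le v-1$, both cases and (A1) give
$$\mathbb E\,\hat p_2(A)^2\le e^{-2L}\,\mathbb E\big[e^{2(1+\epsilon)LX}\,\Xi\big],\qquad\Xi=(\det M)^{-D/2}e^{C_\epsilon D(v-1)}.\tag{A7}$$

**Every fixed moment of $\Xi$ is bounded for large $N$.** We have $\det M\ge\det W/n^2$. By Gram–Schmidt, $\det W$ is a product of independent $\chi_n^2$ and $\chi_{n-1}^2$ variables. For $k\in\{n-1,n\}$ and positive integers $a=O(\sqrt N)$,
$$\mathbb E(\chi_k^2/n)^{-a}=\prod_{j=1}^a\frac{n}{k-2j}=O(1).$$
Jensen's inequality extends this bound to noninteger $a$. Also, $v-1$ is at most $2/N$ plus the sum of the absolute entries of $W/n-I$. Thus (A3) gives $\mathbb Ee^{a(v-1)}=O(1)$ for $a=O(\sqrt N)$. Since $D=O(\sqrt N)$, Cauchy–Schwarz proves the claim.

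**An exponential moment of $X$.** Let $u_1,\dots,u_N$ be the unit vectors in $\mathbb R^2$ at angles $\pi j/N$. Then
$$\lambda_{\max}(W)\cos^2(\pi/N)\le\max_ju_j^\top Wu_j,$$
and each $u_j^\top Wu_j$ is $\chi^2_n$. By (A5), $\Pr(v\ge t)\le e^{-N(I_0(t)-o(1))}$ for each fixed $t\ge1$. Splitting the range $[0,1)$ of $X$ into $J$ equal intervals gives
$$\mathbb Ee^{2bNX}\le J\,e^{N(H(b)+2b/J+o(1))}.$$
For a sufficiently large fixed $J$ and all large $N$, this is at most $e^{\beta N}$. Since $L\le\beta N$, Jensen's inequality gives
$$\mathbb Ee^{2(1+\epsilon)^2LX}\le\big(\mathbb Ee^{2bNX}\big)^{L/(\beta N)}\le e^L.$$
Hölder's inequality in (A7) now yields $\mathbb E\,\hat p_2(A)^2\le Ce^{-2L+L/(1+\epsilon)}$. This is Lemma 2 with $\eta=\epsilon/(1+\epsilon)$. □

## Appendix C. Proof of Theorem 1, Its Corollary, and Proposition 1

Let $Z\sim\mathcal N(0,1)$. For measurable $g:\mathbb R\to[0,1]$, put $P=\mathbb Eg(Z)$ and
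$$F_c(g)=\big(\mathbb E\,Zg(Z)\big)^2+\frac{c^2}{4}\big(\mathbb E(Z^2-1)g(Z)\big)^2 .$$
We use the rearrangement principle: at fixed $P$, the integral of $g$ against a nonconstant polynomial is maximized by the indicator of a superlevel set of that polynomial. In particular, if $\Phi(a)=P$, then
$$\big(\mathbb E\,Zg(Z)\big)^2\le\varphi(a)^2\le\tfrac2\pi P(1-P).\tag{A8}$$
The second inequality is the classical bound $(2\Phi(a)-1)^2\le1-e^{-a^2}$, obtained by enclosing a square in a disc.

**Lemma A1** (one-variable inequalities)**.** *If $c\ge c_{\mathcal B}$, then $F_c(g)\le\Lambda_{\mathcal B}(c)P(1-P)$. If $g$ is nonincreasing, then $F_c(g)\le\Lambda_{\mathcal C}(c)P(1-P)$ for every $c\geq0$.*

**Proof of Lemma A1.** For indicators of half-lines, the second assertion is the definition (4). A nonincreasing $g$ is an average of such indicators, allowing the empty set and the whole line. Since $\sqrt{F_c}$ is convex and $\sqrt{P(1-P)}$ is concave, the second assertion follows.

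For the first assertion, it suffices to take $c=c_{\mathcal B}$, because $F_c\le(c/c_{\mathcal B})^2F_{c_{\mathcal B}}$ for larger $c$. Put $\theta=c_{\mathcal B}^2/2$.

*Step 1: $\theta\ge3/2$.* We must show that $G(r)=P_r(1-P_r)-3r^2\varphi(r)^2$ is nonnegative. It vanishes at $0$ and at infinity. Moreover $G'=2\varphi E$, where
$$E(r)=1-2P_r+3(r^3-r)\varphi(r),\qquad E'(r)=-(3r^4-12r^2+7)\varphi(r).$$
An interior local minimum of $G$ is a zero of $E$ in the set $\{r>0:E'(r)\ge0\}$. This set is an interval containing $[1.5,1.51]$, and $E$ is strictly increasing on it. To five decimals,
$$\Phi(1.5)=0.93319,\quad\varphi(1.5)=0.12952,\quad\Phi(1.51)=0.93448,\quad\varphi(1.51)=0.12758.$$
These values give $E(1.5)<-0.004$ and $E(1.51)>0.001$. The only possible local minimum thus lies in $[1.5,1.51]$. On that interval,
$$G\ge P_{1.51}(1-P_{1.51})-3\big(1.5\,\varphi(1.5)\big)^2>0.1138-0.1133>0 .$$

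*Step 2: reduction to bounded intervals.* The quantity $\sqrt{F_c(g)}$ is a supremum of integrals of $g$ against nonconstant polynomials of degree at most two. Also $F_c(g)=F_c(1-g)$. By rearrangement, it suffices to treat indicators of intervals $J=[e_1,e_2]$ with $-\infty\le e_1\le e_2\le\infty$. Put
$$\alpha=\mathbb E[Z;Z\in J],\qquad k=\mathbb E[1-Z^2;Z\in J],\qquad\Psi=\alpha^2+\theta k^2/2-P(1-P).$$
The function $\Psi$ is continuous on this compact family of intervals. Suppose that its maximum is positive. Its partial derivatives are $-\varphi(e_1)\omega(e_1)$ and $\varphi(e_2)\omega(e_2)$, where
$$\omega(e)=2\alpha e+\theta k(1-e^2)-(1-2P).$$

Intervals with $P\in\{0,1\}$ have $\Psi=0$. By reflection and complementation, any half-line has the same value of $\Psi$ as some $(-\infty,e]$ with $e\ge0$. If $e=0$, then $\Psi=1/(2\pi)-1/4<0$. If $e>0$, then $k>0$, so $\partial\Psi/\partial e_1>0$ for all sufficiently negative $e_1$. Hence no half-line is a maximizer.

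A maximizer therefore has the form $[m-r,m+r]$ with $r>0$. For $m=0$, the definition of $c_{\mathcal B}$ gives $\Psi\le0$. By reflection we may assume $m>0$.

*Step 3: asymmetric stationary points.* Since $m>0$, we have $0<\alpha\le mP$. The equations $\omega(m\pm r)=0$ give
$$\alpha=\theta km,\qquad1-2P=\theta k(1+m^2-r^2).\tag{A9}$$
In particular $k>0$, and
$$F_c=\alpha^2\Big(1+\frac1{2\theta m^2}\Big).$$
If $m^2\ge3/5$, then (A8) and Step 1 give $F_c\le\frac{28}{9\pi}P(1-P)<P(1-P)$, a contradiction.

Suppose that $m^2<3/5$, and put $z=mr$. Direct integration gives $k/\alpha=r\coth z-m$. By (A9),
$$z\coth z=m^2+1/\theta<19/15<\coth1 .$$
Thus $z<1$, and $z\coth z\ge1+z^2/3-z^4/45\ge1+3z^2/10$. It follows that
$$z^2\le\tfrac{10}{3}\big(m^2-\tfrac13\big)<m^2(1+m^2),$$
where the last inequality is $(m^2-\frac23)(m^2-\frac53)>0$. Hence $r^2<1+m^2$, and (A9) gives $P<1/2$. But then
$$F_c\le P^2\Big(m^2+\frac1{2\theta}\Big)<P^2<P(1-P),$$
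again a contradiction. □

The one-variable maximum in $\Lambda_{\mathcal B}$, with $r\approx1.482$ and $2/c_{\mathcal B}^2\approx0.652$, is familiar from optimal grouping for the estimation of a normal scale parameter; see [13].

**Lemma A2** (bounds valid in every dimension)**.** *There are absolute constants $C$ and $\kappa_0<1$ such that every Borel set $S$ satisfies*
$$V_c(S)\le C(1+c^2)\,q^{3/2},\qquad V_0(S)\le\kappa_0\,p(1-p).$$

**Proof of Lemma A2.** We have $\int|f|^{4/3}d\gamma\le2q$. By hypercontractivity, $|\langle f,h\rangle|\le9(2q)^{3/4}\|h\|_2$ for polynomials $h$ of degree at most four. This proves the first bound.

For the second, we may assume that $V_0(S)\ge p(1-p)/2>0$. The first bound then forces $q$ to exceed an absolute positive constant. Let $Q=(\Pi_1+\Pi_2)f$. For every constant $u$, the norm $\|Q-u\|_2\ge\|Q\|_2$ is bounded below by an absolute positive constant.

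The Carbery–Wright inequality [14] states that $\gamma(|h|\le t\|h\|_2)\le C\sqrt t$ for nonzero polynomials $h$ of degree at most two, in every dimension. Hence, for an absolute $t_0>0$, the distance from $Q$ to $\{-p,1-p\}$ exceeds $t_0$ with probability at least $1/2$. Therefore
$$p(1-p)-V_0(S)=\|f-Q\|_2^2\ge t_0^2/2 .\qquad\square$$

**Lemma A3** (the high-dimensional maximum)**.** *For $\mathcal K\in\{\mathcal B,\mathcal C\}$ and $c_{\mathcal K}\le c<\infty$,*
$$\lim_{D\to\infty}\ \sup_{S\in\mathcal K,\ 0<p<1}\frac{V_c(S)}{p(1-p)}=\Lambda_{\mathcal K}(c).$$
*The limit is attained along sets whose yields stay bounded away from 0 and 1.*

**Proof of Lemma A3.** The variable $R$ is a unit vector in the range of $\Pi_2$. It converges in law to $Z$ and has bounded fourth moment. The suprema in (4) are attained, since the ratios vanish at the open ends of their ranges. The corresponding shells $\{|R|\le r\}$ and balls $\{R\le a\}$ give the lower bound.

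For the upper bound, take a sequence of sets $S$ along which $D\to\infty$ and the ratio tends to the upper limit. By Lemma A2, we may assume that $p\to p_\infty\in(0,1)$. Let $Q_D$ be the normalized component of $(\Pi_1+\Pi_2)f$ orthogonal to $R$, or zero if this component vanishes. Then
$$V_0(S)=\langle f,Q_D\rangle^2+\langle f,R\rangle^2.$$
In suitable orthonormal coordinates,
$$Q_D=\sum_d\big[\lambda_d(x_d^2-1)+b_dx_d\big],\qquad\sum_d\lambda_d=0,\qquad\sum_d(2\lambda_d^2+b_d^2)\le1 .$$

*Step 1: asymptotic independence.* We have $\mathbb Ee^{i\lambda(Z^2-1)+ibZ}=e^{\chi(\lambda,b)}$, where
$$\chi(\lambda,b)=-i\lambda-\tfrac12\log(1-2i\lambda)-\frac{b^2}{2(1-2i\lambda)}.$$
Since $\partial_\lambda\chi=-2\lambda+O(\lambda^2+b^2)$,
$$\chi(\lambda+h,b)-\chi(\lambda,b)=-2\lambda h-h^2+O\big(|h|(\lambda^2+h^2+b^2)\big).$$
Sum this over $d$ with $(\lambda,b)=(t\lambda_d,tb_d)$ and $h=u/\sqrt{2D}$. For fixed $t,u$, the result is
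$$\int e^{itQ_D+iuR}\,d\gamma=e^{-u^2/2+o(1)}\int e^{itQ_D}\,d\gamma .$$
Along a subsequence, $(\mathbf 1_S,Q_D,R)$ therefore converges in law to $(J,Q,Z)$, with $Q$ independent of $Z$, $\mathbb EQ=0$ and $\mathbb EQ^2\le1$. Put
$$g_y(z)=\mathbb E(J\mid Q=y,\ Z=z),\qquad P(y)=\mathbb Eg_y(Z).$$

*Step 2: if the sets are convex, $g_y$ is nonincreasing.* Separation by a hyperplane gives $p\le\Phi(-\operatorname{dist}(0,S))$ when this distance is positive. We can thus choose points $x_0\in S$ of bounded norm. Fix $u>0$, and put
$$h=u/\sqrt{2D},\qquad Tx=(1+h)x-hx_0.$$
By convexity, $\mathbf 1_S(Tx)\le\mathbf 1_S(x)$. For $X\sim\gamma$,
$$R(TX)=R(X)+u+o_P(1),\qquad Q_D(TX)=Q_D(X)+o_P(1),$$
where the second relation uses $\sum_d\lambda_d=0$. The density $\ell$ of $TX$ with respect to $\gamma$ satisfies
$$\log\ell(X)=-D\log(1+h)+\frac{|X|^2}{2}-\frac{|X+hx_0|^2}{2(1+h)^2}=uR(X)-\frac{u^2}{2}+o_P(1).$$
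For every bounded, uniformly continuous $\psi\ge0$,
$$\int\mathbf 1_S\,\psi(Q_D,R-u)\,\ell\,d\gamma=\mathbb E\big[\mathbf 1_S(TX)\,\psi(Q_D(TX),R(TX)-u)\big]\le\int\mathbf 1_S\,\psi(Q_D,R)\,d\gamma+o(1).$$
Pass to the limit, using Fatou's lemma for weak convergence on the left. The factor $e^{uZ-u^2/2}$ shifts $Z$ by $u$, so
$$\mathbb E[g_Q(Z+u)\psi(Q,Z)]\le\mathbb E[g_Q(Z)\psi(Q,Z)].$$
Hence, for almost every $y$, we have $g_y(\cdot+u)\le g_y$ almost everywhere for all rational $u>0$. Mollifying in $z$ shows that $g_y$ has a nonincreasing version.

*Step 3: conclusion.* The variables $Q_D$, $R$ and $R^2-1$ have bounded second moments, so their inner products with $\mathbf 1_S$ converge. By Cauchy–Schwarz, Jensen's inequality and Lemma A1,
$$\begin{aligned}\lim V_c(S)&=(\mathbb E\,QP(Q))^2+(\mathbb E\,JZ)^2+\tfrac{c^2}{4}\big(\mathbb E\,J(Z^2-1)\big)^2\\&\le\operatorname{Var}P(Q)+\mathbb EF_c(g_Q)\\&\le\operatorname{Var}P(Q)+\Lambda_{\mathcal K}(c)\,\mathbb E[P(Q)(1-P(Q))].\end{aligned}$$
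Since $\Lambda_{\mathcal K}(c)\ge1$ and $\mathbb EP(Q)=p_\infty$, this is at most $\Lambda_{\mathcal K}(c)\,p_\infty(1-p_\infty)$. □

**Proof of Theorem 1 and its corollary.** First let $c<\infty$ and $\beta<\beta_*$. Apply Lemma 2 with an exponent in $(\beta,\beta_*)$, and choose an integer $K\ge2$ with $K\eta\ge2$. Complementing $S$ changes neither MSE. So for $e^{-L_N}\le q\le N^{-K}$,
$$\frac{N\,\mathbb E(\hat p_2-p)^2}{p(1-p)}\le2N(Cq^\eta+q)=O(1/N).\tag{A10}$$
For $q\ge N^{-K}$, Lemma 1 shows that this ratio equals $V_c(S)/(p(1-p))+o(1)$, uniformly in $S$.

Part (ii) now follows from Lemma A3. Its extremal sets are admissible because $L_N\to\infty$.

If $c=0$, Lemma A2 gives $\limsup\rho_N\le\kappa_0$. This also proves the corollary, with any $\kappa\in(\kappa_0,1)$. If $0<c<c_{\mathcal K}$, then $D_N\to\infty$, and
$$V_c=(1-t)V_0+tV_{c_{\mathcal K}},\qquad t=c^2/c_{\mathcal K}^2<1.$$
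Lemmas A2 and A3 give $\limsup\rho_N\le(1-t)\kappa_0+t<1$. This proves (i).

For (iii), suppose that $c=\infty$. Fix any finite $c'>c_{\mathcal K}$, and use the extremal sets of Lemma A3 in the first $\lfloor c'\sqrt N\rfloor$ coordinates. The estimators depend only on these coordinates, so Lemma 1 gives $\liminf\rho_N\ge\Lambda_{\mathcal K}(c')$. Let $c'\to\infty$.

Finally, suppose that $\beta>\beta_*$. Take the slab $S=\{|x_1|\le a\}$, and let $\hat\sigma^2=\hat\Sigma_{11}\sim\chi^2_n/n$. Whatever the sign of $\hat\mu_1$, one of the two fitted tails is at least $\Phi(-a/\hat\sigma)$. Hence, for every $t>1$,
$$\mathbb E(\hat p_2-p)^2\ge\Pr(\chi_n^2\ge nt)\,\big(\Phi(-a/\sqrt t)-2\Phi(-a)\big)_+^2 .\tag{A11}$$
Choose $b\in(\beta_*,\beta)$ and $a=\sqrt{2bN}$. Then $q=e^{-N(b+o(1))}$, so the slab is admissible for large $N$. Take $t$ to be the maximizer in $H(b)$. By (A5) and (A11),
$$\rho_N\ge e^{N(b-2b/t-I_0(t)-o(1))}=e^{N(H(b)-b-o(1))}.$$
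This tends to infinity by (A6). □

**Proof of Proposition 1.** Fix $N$ and take $t=3$ in (A11). As $a\to\infty$, the MSE of $\hat p_2$ is at least $e^{-a^2/3+o(a^2)}$, while that of $\hat p_1$ is $e^{-a^2/2+o(a^2)}$. □

## Appendix D. Proof of Theorem 2

Standardize the coordinates, and write the $d$-th side as $[-u_{2d-1},u_{2d}]$. Put
$$x_j=\Phi(-u_j),\qquad q_d=x_{2d-1}+x_{2d},\qquad p_d=1-q_d,\qquad t=-\log p .$$
Then $p_d\ge\varepsilon$ and $\sum_jx_j\le t\le\log(1/\varepsilon)$. All estimates below are uniform over the admissible boxes.

**Step 1: the bias of one tail.** With $s$ as in Appendix A.1, let $\Delta(u)=\mathbb E\Phi(-u/\sqrt s)-\Phi(-u)$. Then
$$\mathbb E\hat p_{2,d}=p_d-\Delta_d,\qquad\Delta_d=\Delta(u_{2d-1})+\Delta(u_{2d}).$$
We claim that, uniformly in $u$,
$$N\Delta(u)=\varphi(u)\Big[\frac{u^3-u}{4}+o(1)(1+|u|^3)\Big]+O\big(e^{-N^{0.3}/4}\big).\tag{A12}$$
By (A3), the event $|s-1|>N^{-1/3}$ contributes only to the last term. If $u^2>N^{0.3}$, Gaussian tail bounds put all the other terms into it as well.

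Suppose that $u^2\le N^{0.3}$, and put $z=u/\sqrt s$. The first two derivatives of $s\mapsto\Phi(-u/\sqrt s)$ are
$$\frac{z\varphi(z)}{2s}\qquad\text{and}\qquad\frac{(z^3-3z)\varphi(z)}{4s^2}.$$
For $|s-1|\le N^{-1/3}$ we have $\varphi(z)=(1+o(1))\varphi(u)$. Taylor's theorem and (A2) give (A12).

Since $\log D=O(N^{1/4})$, the last term of (A12) remains negligible after summation over all $2D$ tails.

**Step 2: the total bias.** Put $\lambda=\log(ND)$, so that $\lambda^2/\sqrt N\to\sqrt\zeta$. For large $N$ and $0<x\le1$, we have $x\log^2x\le\lambda^2(x+e^{-\lambda})$. Hence, for every set $\mathcal J$ of tails,
$$N^{-1/2}\sum_{j\in\mathcal J}x_j\log^2x_j\le\sqrt\zeta\sum_{j\in\mathcal J}x_j+o(1).\tag{A13}$$
In particular, $B=N^{-1/2}\sum_jx_j\log^2x_j$ is bounded.

As $u\to\infty$, we have $u^3\varphi(u)/4\sim x\log^2x$, where $x=\Phi(-u)$. Thus, for every $\alpha>0$ and all large $N$, (A12) gives
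$$|N\Delta(u_j)-x_j\log^2x_j|\le\alpha\,x_j\log^2x_j+C_\alpha x_j+O\big(e^{-N^{0.3}/4}\big).$$
The sum of the left sides is therefore $o(\sqrt N)$, and $\sum_d|\Delta_d|=O(N^{-1/2})$. Moreover, $x\log^2x\le1$ on $(0,1]$ and $\sum_d(1/p_d-1)=O(1)$. It follows that $\sqrt N\sum_d\Delta_d/p_d=B+o(1)$. By independence, $\mathbb E\tilde p_2=p\prod_d(1-\Delta_d/p_d)$, so
$$N(\mathbb E\tilde p_2-p)^2=p^2B^2+o(1).\tag{A14}$$

**Step 3: the variance.** Fix $\nu\in(0,1/2)$. Call a side *tight* if $q_d>\nu$, and *loose* otherwise. The number of tight sides is bounded. Let $t_1$ and $t_2$ be the sums of $-\log p_d$ over the tight and loose sides, so that $t_1+t_2=t$. The tight sides contribute $O(N^{-1/2})$ to $B$, and (A13) gives
$$B\le\sqrt\zeta\,t_2+o(1).\tag{A15}$$

Lemmas 1 and A2, applied in dimension one, give
$$N\sum_{\rm tight}\frac{\operatorname{Var}\hat p_{2,d}}{p_d^2}\le\kappa_0\sum_{\rm tight}\frac{q_d}{p_d}+o(1)\le\kappa_0(e^{t_1}-1)+o(1).$$
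For a loose side,
$$N\operatorname{Var}\hat p_{2,d}\le(C\sqrt\nu+o(1))\,q_d+CNe^{-N}.$$
If $q_d\ge e^{-N}$, this follows from Lemma 1, Lemma A2 and (A10), since $\beta_*>1$. If $q_d<e^{-N}$, enlarge the complement of the side to a set of measure $e^{-N}$ and apply Lemma 2.

By independence,
$$\operatorname{Var}\tilde p_2=(\mathbb E\tilde p_2)^2\left[\prod_d\Big(1+\frac{\operatorname{Var}\hat p_{2,d}}{(\mathbb E\hat p_{2,d})^2}\Big)-1\right].$$
The fractions in this product sum to $O(1/N)$. Hence
$$N\operatorname{Var}\tilde p_2/p^2\le\kappa_0(e^{t_1}-1)+C_\varepsilon\sqrt\nu+o(1).\tag{A16}$$

**Step 4: the upper bound.** We have $t_2^2\le(e^{t_2}-1)/\zeta_*$ and $(e^{t_1}-1)+(e^{t_2}-1)\le e^t-1$. Combining (A14)–(A16) gives
$$N\,\mathbb E(\tilde p_2-p)^2/p^2\le\max(\kappa_0,\zeta/\zeta_*)(e^t-1)+C_\varepsilon\sqrt\nu+o(1).$$
Divide by $p(1-p)/p^2=e^t-1\ge\varepsilon$. Letting $N\to\infty$ and then $\nu\to0$ yields
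$$\limsup\rho_\square(N,D_N,\varepsilon)\le\max(\kappa_0,\zeta/\zeta_*).$$

**Step 5: the lower bound.** Let $\zeta\ge\zeta_*$. The minimizer $t_*$ in (5) is the positive solution of $t=2(1-e^{-t})$, and it lies in $(1,\log5)$. The centered cube with yield $e^{-t_*}$ is therefore admissible. For this cube, $x_j\sim t_*/(2D)$, so $B\to t_*\sqrt\zeta$. By (A14),
$$\liminf\rho_\square(N,D_N,\varepsilon)\ge\frac{\zeta t_*^2}{e^{t_*}-1}=\frac\zeta{\zeta_*}.\qquad\square$$

## References

1. Sano, K.; Kawahito, D.; Saito, Y.; Moki, H.; Djurdjanovic, D. Data-driven yield estimation and maximization using Bayesian optimization under uncertainty. *Appl. Sci.* **2026**, *16*, 3213.
2. Wouters, J.; van Zuylen, M.C.A. An application of Pitman-efficiency to acceptance sampling procedures. *Stat. Neerl.* **1972**, *26*, 69–83.
3. Hamada, M. The advantages of continuous measurements over pass/fail data. *Qual. Eng.* **2002**, *15*, 253–258.
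4. Lieberman, G.J.; Resnikoff, G.J. Sampling plans for inspection by variables. *J. Am. Stat. Assoc.* **1955**, *50*, 457–516.
5. Ghurye, S.G.; Olkin, I. Unbiased estimation of some multivariate probability densities and related functions. *Ann. Math. Stat.* **1969**, *40*, 1261–1271.
6. Brown, G.G.; Rutemiller, H.C. The efficiencies of maximum likelihood and minimum variance unbiased estimators of fraction defective in the normal case. *Technometrics* **1973**, *15*, 849–855.
7. Koltchinskii, V.; Zhilova, M. Estimation of smooth functionals in normal models: Bias reduction and asymptotic efficiency. *arXiv* **2019**, arXiv:1912.08877.
8. Ahn, D.; Juneja, S.; Pagare, T.; Samudra, S. Data-driven estimation of tail probabilities under varying distributional assumptions. In Proceedings of the 2025 Winter Simulation Conference, 2025.
9. Byholt, M.; Hjort, N.L. Sometimes nonparametrics beat parametrics, even when the model is right. *arXiv* **2026**, arXiv:2603.18590.
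10. Janson, S. *Gaussian Hilbert Spaces*; Cambridge University Press: Cambridge, UK, 1997.
11. Szegő, G. *Orthogonal Polynomials*, 4th ed.; American Mathematical Society: Providence, RI, USA, 1975.
12. Dembo, A.; Zeitouni, O. *Large Deviations Techniques and Applications*, 2nd ed.; Springer: New York, NY, USA, 1998.
13. Kulldorff, G. *Contributions to the Theory of Estimation from Grouped and Partially Grouped Samples*; Almqvist & Wiksell: Stockholm, Sweden, 1961.
14. Carbery, A.; Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **2001**, *8*, 233–248.
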